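# Optimal convergence rates for a hidden density when the mixing ratio and the background are unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixture $g=\theta h+(1-\theta)f$ when the ratio $\theta$ is unknown and the background $h$ is seen only through a control sample. No purity or irreducibility condition is imposed. The hidden density $f$ lies in a Besov ball, and $\theta$ is identified by the roughness of $h$. For every Besov ball and every wavelet roughness profile of the background, we determine the minimax risk for $\theta$ up to logarithmic factors, together with the minimax $L^p$ risk for $f$. One wavelet procedure attains these rates without knowing the profile or the smoothness of $f$. We also obtain a two-sided confidence interval for $\theta$ that is valid for every bounded background. The rates show how large the control sample must be to replace knowledge of $h$. For smaller samples, each even integer $k$ has a regime in which the optimal rate is that of a ratio of statistics of order $k$.

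**AMS subject classifications:** 62G07, 62G20, 62C20, 42C40

**Keywords:** mixture model; mixing ratio; control sample; wavelets; minimax risk

## 1. Introduction

Let $X_1,\dots,X_n$ be independent random vectors with common density

$$g(\mathbf x)=\theta h(\mathbf x)+(1-\theta)f(\mathbf x),\qquad \mathbf x\in\Omega=[0,1]^d. \tag{1}$$

The background $h$ and the hidden component $f$ are bounded densities. All of $\theta$, $h$ and $f$ are unknown. We also observe an independent control sample $Y_1,\dots,Y_m$ from $h$, with $m\ge n$. The goal is to estimate $\theta$ and $f$.

Kou and Liang [18] studied (1) with $\theta$ and $h$ known. For $f$ in a ball of $B^s_{\eta,q}$, their wavelet estimator attains, up to logarithms, the $L^p$ rate $n^{-\delta}$ of direct density estimation [10]. Their results require no smoothness of $h$, and this is our starting point. If $h$ is rougher than $f$, then the fine-scale wavelet coefficients of $g$ are close to $\theta$ times those of $h$. Roughness of the background therefore carries information about $\theta$.

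In multiple testing, in learning from positive and unlabeled data, and in template fits with simulated samples [5], the ratio $\theta$ is seldom known. It is usually identified by purity or irreducibility, that is, by $\operatorname{ess\,inf}f/h=0$; see Genovese and Wasserman [13], Blanchard et al. [6], and Patra and Sen [22]. This condition fails whenever $f$ is bounded away from zero, and by itself it gives no rate [6]. Nguyen and Matias [21] and Chagny et al. [7] obtain rates when $f$ vanishes on an interval. Zhu et al. [24] replace irreducibility by side information on the posterior probability, and Hirose et al. [16] use conditional independence. Rolke and López [23] and Banerjee and Algeri [4] infer the weight of a specified component on top of an unknown one.

Identification through a difference in smoothness is familiar in spatial statistics, where Datta and Stein [9] characterize consistent estimability of a slope between Gaussian fields. To our knowledge, the corresponding minimax problem for model (1) has not been solved.

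Our results are as follows. We describe the roughness of $h$ by a *profile* $\mathcal P$, which records how many wavelet coefficients of each size $h$ has at each level. Their positions and signs are unspecified. To each profile we attach an explicit number $\rho_{\mathcal P}(n,m)$, defined in (4). With $L=\ln m$, we prove that the minimax risks for $\theta$ and $f$ satisfy

$$L^{-9}\rho_{\mathcal P}(n,C_0m)\lesssim\mathcal R_\theta\lesssim L\,\rho_{\mathcal P}(n,m/L^3),$$

$$n^{-\delta}+L^{-9}\rho_{\mathcal P}(n,C_0m)\lesssim\mathcal R_f\lesssim L^2\big(n^{-\delta}+\rho_{\mathcal P}(n,m/L^3)\big).$$

The constants do not depend on $\mathcal P$, and the estimators use neither $\mathcal P$ nor $s$. The powers of $L$ are not claimed to be sharp. These bounds have three notable consequences.

- In dimension one, a single jump of $h$ at an unknown point is enough to estimate a Hölder density $f$ at the rate of [18], with $\theta$ and $h$ both unknown.
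- For power-law profiles, there is an exact critical power of $n$ at which a control sample becomes as good as knowledge of $h$.
- Below that power, coefficients too small to be detected individually can still improve the rate. The optimal exponent then depends on the position of $\eta$ among the even integers.

Several tools are borrowed. The confidence interval inverts moment conditions in the manner of Anderson and Rubin [1], with split-sample instruments [2] and worst-case bias allowances [3]. Ratios of higher moments go back to Geary [12], and the adaptation rule is of Lepski type [19]. The lower bound uses moment matching, as in Lepski et al. [20]. Even integers also play a special role in that work and in tolerant testing [17].

Section 2 introduces the function classes and the rate. Section 3 proves the lower bound. Section 4 constructs a linear estimator for a known background and nonlinear estimators for a sampled one. Section 5 gives explicit exponents and examples.

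## 2. Wavelets, Besov spaces and roughness profiles

Let $\{\Psi_\lambda:\lambda\in\Lambda_j,\ j\ge\tau-1\}$, with $\tau\ge1$, be an orthonormal Daubechies basis of $L^2(\Omega)$, periodized or boundary corrected [8, 15]. Level $\tau-1$ holds the scaling functions. Write

$$D_j=2^{jd},\qquad F_\lambda=\int F\Psi_\lambda,\qquad F_{[j]}=(F_\lambda)_{\lambda\in\Lambda_j}.$$

We use only the following standard properties.

**Lemma 1.** *We have $|\Lambda_j|\sim D_j$. There is $C_\Psi\ge1$ such that $\|\Psi_\lambda\|_\infty\le C_\Psi D_j^{1/2}$ and $\|\Psi_\lambda\|_1\le C_\Psi D_j^{-1/2}$ for $\lambda\in\Lambda_j$. For $j\ge\tau$, the functions $\Psi_\lambda$ have integral zero, and every cube in $\Omega$ of side $C_\Psi2^{-j}$ contains the support of one of them. For $1\le p\le\infty$,*

$$\Big\|\sum_{\lambda\in\Lambda_j}c_\lambda\Psi_\lambda\Big\|_p\lesssim D_j^{\frac12-\frac1p}\|c\|_p,\qquad D_j^{\frac12-\frac1p}\|F_{[j]}\|_p\lesssim\|F\|_p.$$

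For $s>0$ and $1\le\eta,q\le\infty$, put

$$B_j=2^{-j(s+d/2-d/\eta)},\qquad \|F\|_B=\big\|(\|F_{[j]}\|_\eta/B_j)_j\big\|_q.$$

We take this as the norm of $B^s_{\eta,q}$. It is equivalent to the usual norm when the basis is sufficiently regular.

Fix $M\ge2$, $T>\|1\|_B$ and $\Theta=[\theta_-,\theta_+]$ with $0\le\theta_-<\theta_+<1$. Let $\mathcal F$ be the set of densities $f\le M$ with $\|f\|_B\le T$. In statements about $L^p$ loss, $1\le p<\infty$, we assume as in [18] that $p\le\eta$ or $s>d/\eta$, and we set

$$\delta=\begin{cases}\dfrac{s}{2s+d},&p\le\eta,\\[2mm] \min\Big\{\dfrac{s}{2s+d},\dfrac{s-d/\eta+d/p}{2(s-d/\eta)+d}\Big\},&p>\eta.\end{cases}$$

Throughout, $n\le m\le n^{\mu_0}$ for an arbitrary fixed $\mu_0$, and

$$L=\ln m,\qquad K=\lceil2L\rceil.$$

The constants in $\lesssim$ and $\sim$ depend only on the fixed parameters above and on the basis. We assume that $n$ exceeds a constant of this kind. The symbols $\vee$ and $\wedge$ denote maximum and minimum.

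Put $c_0=1/(8C_\Psi)$ and $C_0=c_0^{-2}$. Let $j_0\ge32\vee\tau$ be a large integer depending only on the basis; it is specified in the proof of Theorem 1.

**Definition 1.** A *block* is a triple $(j,N,a)$ in which $j\ge j_0$, $N\in\{1,2,4,\dots\}$, $N\le D_jj^{-5}$ and $0<a\le c_0D_j^{-1/2}$. A density $h$ *has* this block if

$$\#\{\lambda\in\Lambda_j:|h_\lambda|\ge a\}\ge N.$$

A *profile* $\mathcal P$ is a set of blocks, with at most one for each pair $(j,N)$. The class $\mathcal H(\mathcal P)$ consists of all densities $h\le M$ that have every block of $\mathcal P$.

Every density $h\le M$ has its own profile, obtained by taking the largest possible $a$ for each $(j,N)$. The case $N=1$ is close to the self-similarity conditions used for confidence bands [14].

For a block $(j,N,a)$, define

$$b=\frac{B_j}{aN^{1/\eta}},\qquad v=\frac1{a\sqrt{nN}}. \tag{2}$$

These are the bias and the standard deviation with which the block would estimate $\theta$ if its positions and signs were known. When $ma^2<1$, the control sample cannot locate the block. In that case, for even $k\ge2$, put

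$$P_k=\begin{cases}(D_j/N)^{1/k-1/\eta},&k\le\eta,\\ \big[(m\vee D_j)a^2\big]^{-(k/\eta-1)/2},&k>\eta,\end{cases}\qquad Q_k=\Big(\frac{D_j}N\Big)^{1/2}(ma^2)^{-(k-1)/2}. \tag{3}$$

Both factors are at least one, and $Q_k$ increases with $k$.

Let $k_\eta$ be the smallest even integer not less than $\eta$, with $k_\infty=\infty$. For finite $\eta$ we have $0\le k_\eta/\eta-1\le1$. The rate is

$$\rho_{\mathcal P}(n,m)=1\wedge\inf_{(j,N,a)\in\mathcal P}\begin{cases}b+v,&ma^2\ge1,\\ \displaystyle\inf_{k\text{ even},\ 2\le k\le k_\eta}(bP_k+vQ_k),&ma^2<1.\end{cases} \tag{4}$$

Since $Na^2\le1$, we always have $\rho_{\mathcal P}\ge n^{-1/2}$. Finally, the minimax risks are

$$\mathcal R_\theta=\inf_{\hat\theta}\sup\mathbb E|\hat\theta-\theta|,\qquad \mathcal R_f=\inf_{\hat f}\sup\mathbb E\|\hat f-f\|_p,$$

where the suprema run over $(\theta,h,f)\in\Theta\times\mathcal H(\mathcal P)\times\mathcal F$.

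## 3. Lower bound estimation

We construct two priors with different mixing ratios. A change of $\theta$ changes the joint moments of the coefficients of $h$ and $g$. We cancel each detectable moment by adding further coefficients to $h$, whose effect on $g$ is absorbed by $f$. The first lemma provides these coefficients. Here $\|\xi\|$ is the total variation of a signed measure.

**Lemma 2.** *Let $1\le k\le K$ and $z,c>0$. There is a signed measure $\xi$ on $[-z,z]$ such that $\int x^kd\xi=c$, $\int x^ld\xi=0$ for all other $0\le l\le K$, and $\|\xi\|\le c(K^2/z)^k$.*

**Proof.** Markov's inequality states that $\|P'\|_\infty\le K^2z^{-1}\|P\|_\infty$ on $[-z,z]$ for polynomials of degree at most $K$. Hence the functional $P\mapsto cP^{(k)}(0)/k!$ has norm at most $c(K^2/z)^k$. The Hahn–Banach and Riesz theorems represent it by a measure with the same norm. □

Fix a wavelet $\Psi$ of level $j\ge\tau$ and a number $0<t\le1$. For $|x|,|y|\le c_0D_j^{-1/2}$, let $\mathbb P_{x,y}$ be the joint law of two independent Poisson processes on the support of $\Psi$, with intensities $4m(1+x\Psi)$ and $2n(1+y\Psi)$.

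Let $\pi$ be a positive measure and $\xi=\xi^+-\xi^-$ a signed measure, both on $\{|x|\le c_0D_j^{-1/2}\}$, with $\|\pi\|+\|\xi\|\le1/2$. Write $A_0$ and $A_1$ for the push-forwards under $x\mapsto(x,0)$ and $x\mapsto(x,tx)$. Define two probability measures on the plane by

$$\nu_0=A_0\pi+A_1\xi^++A_0\xi^-,\qquad \nu_1=A_1\pi+A_0\xi^++A_1\xi^-, \tag{5}$$

with the remaining mass placed at the origin. Let $\mathbb P_i=\int\mathbb P_{x,y}\,d\nu_i$, and let $\mathbb H^2=\int(\sqrt{d\mathbb P_0}-\sqrt{d\mathbb P_1})^2$ be the squared Hellinger distance.

**Lemma 3.** *With $\zeta_l=\int x^l\,d(\pi-\xi)$,*

$$\mathbb H^2\le4nt^2\sum_{l\ge1}\frac{(8m)^{l-1}}{(l-1)!}\,\zeta_l^2. \tag{6}$$

*If $\xi=0$, then also $\mathbb H^2\le2nt^2\int x^2d\pi$.*

**Proof.** Let $\ell_{x,y}=d\mathbb P_{x,y}/d\mathbb P_{0,0}$. Since $\|\Psi\|_2=1$, the exponential formula for Poisson processes gives

$$\mathbb E_{0,0}[\ell_{x,y}\ell_{x',y'}]=\exp(4mxx'+2nyy').$$

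Put $\zeta=\pi-\xi$. We have $\nu_1-\nu_0=A_1\zeta-A_0\zeta$ and $\mathbb P_0\ge\mathbb P_{0,0}/2$. Bounding $\mathbb H^2$ by the chi-square divergence, we get

$$\mathbb H^2\le2\,\mathbb E_{0,0}\Big[\int(\ell_{x,tx}-\ell_{x,0})\,d\zeta\Big]^2=2\sum_{l\ge1}\frac{(4m+2nt^2)^l-(4m)^l}{l!}\,\zeta_l^2.$$

The mean value theorem and $n\le m$ give (6).

For the second bound, the squared Hellinger distance between $\mathbb P_{x,0}$ and $\mathbb P_{x,tx}$ is at most $2n\int(\sqrt{1+tx\Psi}-1)^2\le2nt^2x^2$. The claim follows by joint convexity. □

**Theorem 1.** *For every profile $\mathcal P$,*

$$\mathcal R_\theta\gtrsim L^{-9}\rho_{\mathcal P}(n,C_0m),\qquad \mathcal R_f\gtrsim n^{-\delta}+L^{-9}\rho_{\mathcal P}(n,C_0m).$$

**Remark 1.** The estimators in this theorem may depend on $\mathcal P$ and on all parameters of $\mathcal F$. The profile may contain infinitely many blocks, so the two priors must agree closely on all of them simultaneously.

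**Proof.** Put $\rho=\rho_{\mathcal P}(n,C_0m)$ and $t=L^{-9}\rho$. In this proof, $P_k$ and $Q_k$ are evaluated at $C_0m$.

*Step 1. The priors.* Give each level $j\ge j_0$ its own slab of width $j^{-3/2}$ inside one half of $\Omega$. This is possible when $j_0$ is large. By Lemma 1, the slab contains $\gtrsim D_jj^{-3/2}$ wavelets of level $j$ with disjoint supports.

There are at most $jd$ blocks at level $j$. Hence, for large $j_0$, we can assign

$$D_j'=\lceil D_jj^{-3}\rceil$$

wavelets to each block so that all assigned wavelets, over all blocks, have disjoint supports. We also choose $j_0$ so that $\sum_{j\ge j_0}jd\,e^{-j}\le1/20$. Fix one further wavelet $\Psi_*$, supported in the other half of $\Omega$, and put $c_*=1/(8\|\Psi_*\|_\infty)$.

For a block $(j,N,a)$, let

$$\varepsilon=8jN/D_j'\le8j^4N/D_j\le1/4,$$

and let $\pi$ put mass $\varepsilon/2$ at each of $\pm a$. In Step 2 we choose a measure $\xi$ for the block, with $\|\xi\|\le1/4$.

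Under the prior $\Pi_i$, $i\in\{0,1\}$, draw the pairs $(x_\lambda,y_\lambda)$ independently, each from the law $\nu_i$ of its block. Set $\vartheta_0=0$, $\vartheta_1=t$ and

$$h=1+c_*\Psi_*+\sum_\lambda x_\lambda\Psi_\lambda,\qquad g'=1+\sum_\lambda y_\lambda\Psi_\lambda,\qquad f=\frac{g'-\vartheta_ih}{1-\vartheta_i}.$$

Then

$$(1-\vartheta_i)(f-1)=-\vartheta_ic_*\Psi_*+\sum_\lambda(y_\lambda-\vartheta_ix_\lambda)\Psi_\lambda. \tag{7}$$

The supports are disjoint, $|x_\lambda\Psi_\lambda|\le1/8$ and $|y_\lambda-\vartheta_ix_\lambda|\le t|x_\lambda|$. Therefore $h$, $g'$ and $f$ are always densities bounded by $2$.

*Step 2. The choice of $\xi$.* Define the *cost* of a block by

$$W(\xi)=\Big(D_j'\int|x|^\eta\,d|\xi|\Big)^{1/\eta}.$$

For $\eta=\infty$, this means the largest $|x|$ in the support of $\xi$, and $W(0)=0$. The cost is subadditive in $\xi$. Call $D_j'\mathbb H^2$ the *information* of the block.

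Put $z=c_0(m\vee D_j)^{-1/2}$. If $\pi$ and $\xi$ are supported in $[-z,z]$, then $|\zeta_l|\le z^l$, and the $l$-th term of (6) is at most

$$(8mz^2)^l\le8^{-l}. \tag{8}$$

If $D_j>m^3$, take $\xi=0$. Then $a\le z$ and $\zeta_1=0$, so (8) bounds the information by a constant times $m^2/D_j$. The sum over all such blocks is $O(L/m)$.

There remain $O(L^2)$ blocks, and they all have $j\lesssim L$. For each of them we find $\xi$ such that

$$W(\xi)\lesssim L^6B_j/\rho,\qquad D_j'\mathbb H^2\lesssim L^{-13}. \tag{9}$$

We repeatedly use the identity $aN^{1/\eta}=B_j/b$.

**Case 1: $\rho\le L^5b$.** Take $\xi=\pi$. Then $\nu_0=\nu_1$, and

$$W(\xi)=a(8jN)^{1/\eta}\le8jB_j/b\lesssim L^6B_j/\rho.$$

**Case 2: $\rho>L^5b$ and $C_0ma^2\ge1$.** By (4), $\rho\le2v$. Take $\xi=0$. The second bound of Lemma 3 shows that the information is at most $16jt^2/v^2\lesssim L^{-17}$.

**Case 3: $\rho>L^5b$ and $C_0ma^2<1$.** Now $a\le z$. Let

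$$\mathcal A=\{k\text{ even}:2\le k\le K,\ \rho\le2bP_{k\wedge k_\eta}\}.$$

For $k\in\mathcal A$ we have $P_{k\wedge k_\eta}>L^5/2$. For even $k\le K$ outside $\mathcal A$, formula (4) gives

$$\rho\le2vQ_{k\wedge k_\eta}\le2vQ_k. \tag{10}$$

For each $k\in\mathcal A$, let $\xi_k$ be given by Lemma 2 with $c=\varepsilon a^k$ and a radius $z_k$ chosen as follows.

If $k\le\eta$, take $z_k=4K^2a\varepsilon^{1/k}$. Then $\|\xi_k\|\le4^{-k}$. Since $\varepsilon^{1/k}\le3j^2(N/D_j)^{1/k}$,

$$z_k\lesssim L^4a\,(N/D_j)^{1/\eta}/P_k\lesssim a/L.$$

Thus $z_k\le z$, and $W(\xi_k)\le D_j^{1/\eta}z_k\lesssim L^4aN^{1/\eta}/P_k$.

If $k>\eta$, take $z_k=z$. Here $k\ge k_\eta$. Since $P_{k_\eta}>1$, the number $\chi=k_\eta/\eta-1$ lies in $(0,1]$. By (3),

$$a/z\le(a/z)^\chi\lesssim1/P_{k_\eta}\lesssim L^{-5}.$$

Hence $K^2a/z\le1/4$ and $\|\xi_k\|\le\varepsilon(K^2a/z)^k\le4^{-k}$. Moreover,

$$W(\xi_k)\le z(8jN)^{1/\eta}(K^2a/z)^{1+\chi}\lesssim L^5aN^{1/\eta}/P_{k_\eta}.$$

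In both situations, the definition of $\mathcal A$ gives $W(\xi_k)\lesssim L^5B_j/\rho$. So $\xi=\sum_{k\in\mathcal A}\xi_k$ satisfies $\|\xi\|\le1/4$ and the first bound in (9).

For $l\le K$, the moment $\zeta_l$ vanishes if $l$ is odd or $l\in\mathcal A$. Otherwise it equals $\varepsilon a^l$. We have

$$D_j'\varepsilon^2\le64j^5N^2/D_j,\qquad (vQ_l)^{-2}=nN^2(C_0m)^{l-1}a^{2l}/D_j.$$

By (6), (8) and (10),

$$D_j'\mathbb H^2\lesssim j^5\sum_{\substack{l\le K\text{ even}\\ l\notin\mathcal A}}\frac{t^2}{(vQ_l)^2(l-1)!}+m^38^{-K}\lesssim L^{-13}.$$

This proves (9).

*Step 3. The priors concentrate on the model.* In a block, the number of pairs drawn from the component $A_i\pi$ of (5) is binomial with mean $8jN$. Each such pair has $|x_\lambda|=a$. By Chernoff's bound, there are fewer than $N$ of them with probability at most $e^{-j}$. Hence $h\in\mathcal H(\mathcal P)$ with probability at least $0.95$.

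The residual $y_\lambda-\vartheta_ix_\lambda$ vanishes on the component $A_i\pi$ and at the origin. Elsewhere its modulus is at most $t|x_\lambda|$. By Jensen's inequality, the expected $\ell^\eta$ norm of the residuals of a block is at most $tW(\xi)$. From (7) and (9),

$$\mathbb E_{\Pi_i}\|f-1\|_B\lesssim t+\sum_{\text{blocks}}tW(\xi)/B_j\lesssim L^{-1}.$$

Since $T>\|1\|_B$, both priors give probability at least $0.9$ to the event $\{h\in\mathcal H(\mathcal P),\ f\in\mathcal F\}$.

*Step 4. The priors cannot be distinguished.* Observe Poisson processes with intensities $4mh$ and $2ng'$. Under each prior, their restrictions to the assigned supports and to the rest of $\Omega$ are independent. On the rest of $\Omega$ the two laws agree. The squared Hellinger distance between the two mixtures is therefore at most the total information, which tends to zero.

With probability tending to one, the processes contain at least $2m$ and $n$ points, and these counts have a fixed law. So the total variation distance also tends to zero for samples of size $2m$ from $h$ and size $n$ from $g'$.

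Now replace each observation from $g'$, independently with probability $\theta_-$, by a fresh observation from $h$. Keep $m$ other observations from $h$ as the control sample. This produces model (1) with the same $h$ and $f$ and with

$$\theta=\theta_-+(1-\theta_-)\vartheta_i\in\Theta.$$

The operation does not increase the total variation distance.

Both $\theta$ and $\int f\Psi_*$ are constant under each prior. By (7), their values under $\Pi_0$ and $\Pi_1$ differ by $\gtrsim t$. Any estimator of either quantity therefore has error $\gtrsim t$ with probability at least $0.4$ under one of the priors. By Step 3, this happens with probability at least $0.3$ at some admissible parameter. Since $|\int(\hat f-f)\Psi_*|\lesssim\|\hat f-f\|_p$, we obtain $\mathcal R_\theta\gtrsim t$ and $\mathcal R_f\gtrsim t$.

*Step 5. The term $n^{-\delta}$.* Fix $\theta\in\Theta$ and $h\in\mathcal H(\mathcal P)$; the class is nonempty by Step 3. The data can then be generated from a sample of size $n$ from $f$, so the classical argument [10] applies.

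Assouad's lemma for the densities $1+cn^{-1/2}\sum_{\lambda\in\Lambda_j}\pm\Psi_\lambda$, with $c$ small and $2^j\sim n^{1/(2s+d)}$, gives the bound $n^{-s/(2s+d)}$. For $p>\eta$, the two densities $1$ and $1+cn^{-1/2}\Psi_\lambda$, with $B_j\sim n^{-1/2}$, give the second exponent in $\delta$. □

## 4. Upper bound estimations

### 4.1. Linear estimator

We first treat a known background, which serves as a benchmark. This case follows the modulus of continuity method of Donoho and Liu [11]. The set

$$U=\{u:\|u\|_B\le1,\ \|u\|_\infty\le1\}$$

is closed, convex and symmetric in $L^2(\Omega)$. Define

$$\omega_n(h)=\sup\Big\{t\in[0,1]:\inf_{u\in U}\|th-u\|_2\le n^{-1/2}\Big\}.$$

If $\omega_n(h)>1/2$, set $\hat\theta^{\rm lin}=\theta_-$. Otherwise, let $t=2\omega_n(h)$, let $u_0$ be the projection of $th$ onto $U$, and put

$$w=\frac{th-u_0}{\|th-u_0\|_2},\qquad \hat\theta^{\rm lin}=\frac1{n\langle w,h\rangle}\sum_{i=1}^nw(X_i).$$

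**Theorem 2.** *For every known density $h\le M$,*

$$\inf_{\hat\theta}\sup_{\theta\in\Theta,\,f\in\mathcal F}\mathbb E|\hat\theta-\theta|\sim\omega_n(h),$$

*and $\hat\theta^{\rm lin}$ attains this order.*

**Remark 2.** Since $U$ is closed, $\omega_n(h)\to0$ if and only if $h\notin B^s_{\eta,q}$. Thus a uniformly consistent estimator exists exactly when the background lies outside the space of the hidden density.

**Proof.** For the upper bound we may assume $\omega_n(h)\le1/2$. The projection inequality gives

$$t\langle w,h\rangle\ge n^{-1/2}+\sup_{u\in U}|\langle w,u\rangle|.$$

Since $f/(T\vee M)\in U$, the bias is at most $(T\vee M)t$. Since $g\le M$, the variance is at most $Mt^2$.

For the lower bound, write $\omega=\omega_n(h)$ and take $u\in U$ with $\|\omega h-u\|_2\le n^{-1/2}$. Compare the parameter $(\theta_-,1)$ with

$$\theta_1=\theta_-+c\omega,\qquad f_1=1-\frac{c\,(u-\int u)}{1-\theta_1}.$$

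Both are admissible for small $c$. The two mixture densities differ by $c[(\omega h-u)-\int(\omega h-u)]$, and the first is at least $1-\theta_-$. Their chi-square divergence is therefore $O(c^2/n)$. Le Cam's two-point bound completes the proof. □

### 4.2. Nonlinear wavelet estimator

Now $h$ is unknown. Put

$$R=\lceil32L\rceil,\qquad n'=\Big\lfloor\frac n{R(K+1)}\Big\rfloor,\qquad m'=\Big\lfloor\frac m{R(K+1)}\Big\rfloor,$$

and let $\sigma_n=2\sqrt{M/n'}$ and $\sigma_m=2\sqrt{M/m'}$. Then

$$\sigma_m\le\sigma_n\lesssim Ln^{-1/2},\qquad 9\sigma_m\le(m/L^3)^{-1/2}. \tag{11}$$

From the mixture sample, form $R$ disjoint groups of size $n'$. Denote their empirical wavelet coefficients by $\hat g^{\,i}_\lambda$, $1\le i\le R$. From the control sample, form $R(K+1)$ disjoint groups of size $m'$, with empirical coefficients $\hat h^{i,l}_\lambda$, $0\le l\le K$. Define the pilot estimates

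$$\tilde g_\lambda=\operatorname{med}_i\hat g^{\,i}_\lambda,\qquad \tilde h_\lambda=\operatorname{med}_i\hat h^{i,0}_\lambda.$$

At each level $j\ge j_0$ with $D_j\le m^2$, we impose two kinds of conditions on a candidate ratio $\vartheta$.

**Large coefficients.** For each power of two $N\le D_jj^{-5}$, let $S$ index the $N$ largest values of $|\tilde h_\lambda|$ in $\Lambda_j$. With $w_\lambda=\operatorname{sign}\tilde h_\lambda$, put

$$\hat G=\operatorname{med}_i\sum_{\lambda\in S}w_\lambda\hat g^{\,i}_\lambda,\qquad \hat H=\operatorname{med}_i\sum_{\lambda\in S}w_\lambda\hat h^{i,1}_\lambda.$$

We require

$$|\hat G-\vartheta\hat H|\le LB_jN^{1-1/\eta}+2\sigma_n\sqrt N. \tag{12}$$

**Small coefficients.** Let $S_j=\{\lambda\in\Lambda_j:|\tilde h_\lambda|\le7\sigma_m\}$. For each even $k\le k_\eta\wedge K$, put

$$\hat G_k=\operatorname{med}_i\sum_{\lambda\in S_j}\hat g^{\,i}_\lambda\prod_{l=1}^{k-1}\hat h^{i,l}_\lambda,\qquad \hat H_k=\operatorname{med}_i\sum_{\lambda\in S_j}\prod_{l=1}^{k}\hat h^{i,l}_\lambda.$$

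Define

$$V_k=18\sigma_n(9\sigma_m)^{k-1}|\Lambda_j|^{1/2},\qquad \bar z=8\sigma_m\wedge C_\Psi MD_j^{-1/2},$$

$$\varphi_k(x)=\begin{cases}|\Lambda_j|^{1/k-1/\eta}\,x^{1-1/k},&k\le\eta,\\ \bar z^{\,k/\eta-1}\,x^{1-1/\eta},&k>\eta,\end{cases}$$

with $x^0=1$. The function $\varphi_k$ is nondecreasing, and $\varphi_k(x)/x$ is decreasing. Whenever $\hat H_k\ge V_k$, we require

$$|\hat G_k-\vartheta\hat H_k|\le2V_k+5LB_j\varphi_k(\hat H_k). \tag{13}$$

**The estimator of $\theta$.** Let $I_s$ be the set of $\vartheta\in\Theta$ satisfying all these conditions. It is a closed interval, possibly empty. It depends on $s$ only through $B_j$, so it shrinks as $s$ increases. Let $\hat\theta$ be the smallest point of $\Theta$ that lies in every nonempty $I_s$, $s>0$. Such a point exists by compactness.

**The estimator of $f$.** Let $\mathcal T(x)=\operatorname{sign}(x)(|x|-2\sigma_n)_+$. Define $\hat f^{\rm non}$ by truncating the following function to the range $[0,M]$:

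$$\frac1{1-\hat\theta}\sum_{j:\,D_j\le n}\ \sum_{\lambda\in\Lambda_j}\mathcal T\big(\tilde g_\lambda-\hat\theta\,\tilde h_\lambda\big)\Psi_\lambda.$$

These estimators use $\eta$, $M$ and $\Theta$. They do not use $s$, $q$, $T$, $p$ or the profile. Their analysis rests on two lemmas.

**Lemma 4.** *For $1\le l\le k$, let $\hat\phi^{\,l}_\lambda$ be the empirical coefficients of independent samples of sizes $n_l$ from densities $\phi^l\le M$. For a fixed finite set $S$, the statistic $Z=\sum_{\lambda\in S}\prod_l\hat\phi^{\,l}_\lambda$ satisfies*

$$\mathbb EZ=\sum_{\lambda\in S}\prod_l\phi^l_\lambda,\qquad \operatorname{var}Z\le\sum_{\lambda\in S}\prod_l\Big((\phi^l_\lambda)^2+\frac M{n_l}\Big).$$

**Proof.** The mean follows from independence. By orthonormality, for every vector $w$,

$$\operatorname{var}\Big(\sum_\lambda w_\lambda\hat\phi^{\,l}_\lambda\Big)\le M\|w\|_2^2/n_l. \tag{14}$$

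So the second moment matrix $\Sigma_l$ of $(\hat\phi^{\,l}_\lambda)_{\lambda\in S}$ is at most $(\phi^l_\lambda\phi^l_{\lambda'})_{\lambda,\lambda'}+(M/n_l)\,\mathrm{Id}$ in the positive semidefinite order. By the Schur product theorem, entrywise products preserve this order.

Now $\mathbb EZ^2$ is the sum of all entries of $\Sigma_1\circ\dots\circ\Sigma_k$. In the dominating product, the off-diagonal entries sum to at most $(\mathbb EZ)^2$. The diagonal entries give the stated bound. □

By the inequalities of Chebyshev and Hoeffding, a median of $R$ independent copies of a variable lies within two standard deviations of its mean, except with probability $e^{-R/8}\le m^{-4}$. We apply this to the pilot estimates at all levels with $D_j\le m^2$. We also apply it, conditionally on the groups with $l=0$, to the statistics in (12) and (13). There are $O(m^2)$ medians in total. The event $\mathcal E$ on which they all obey this bound therefore satisfies

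$$\Pr(\mathcal E^c)\lesssim m^{-2}.$$

On $\mathcal E$ we have $|\tilde g_\lambda-g_\lambda|\le\sigma_n$ and $|\tilde h_\lambda-h_\lambda|\le\sigma_m$ at these levels.

**Lemma 5.** *Let $\theta\in\Theta$, $f\in\mathcal F$, and let $h\le M$ be any density. Then $\theta\in I_s$ on $\mathcal E$.*

**Proof.** Put $u=g-\theta h=(1-\theta)f$. For large $n$ we have $T\le L$, so $\|u_{[j]}\|_\eta\le LB_j$. Condition (12) at $\vartheta=\theta$ follows from Hölder's inequality and (14).

For (13), let

$$H_k=\sum_{\lambda\in S_j}h_\lambda^k,\qquad G_k=\sum_{\lambda\in S_j}g_\lambda h_\lambda^{k-1}.$$

On $S_j$ we have $|h_\lambda|\le\bar z$. We claim that

$$|G_k-\theta H_k|=\Big|\sum_{\lambda\in S_j}u_\lambda h_\lambda^{k-1}\Big|\le LB_j\varphi_k(H_k). \tag{15}$$

For $k\le\eta$, use Hölder's inequality with exponent $k$ and the bound $\|u_{[j]}\|_k\le|\Lambda_j|^{1/k-1/\eta}\|u_{[j]}\|_\eta$. For $k>\eta$, use exponent $\eta$ and the bound $|h_\lambda|^{k-1}\le\bar z^{\,k/\eta-1}|h_\lambda|^{k(1-1/\eta)}$.

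Next, $h_\lambda^2+M/m'\le(9\sigma_m)^2$ on $S_j$. Lemma 4 gives $|\hat H_k-H_k|\le V_k$ and

$$|\hat G_k-G_k|\le(9\sigma_m)^{k-1}\Big(2\Big(\sum_{\lambda\in S_j}g_\lambda^2\Big)^{1/2}+\sigma_n|\Lambda_j|^{1/2}\Big).$$

If $\bar z<8\sigma_m$, then $|g_\lambda|\le C_\Psi MD_j^{-1/2}<8\sigma_m$, and the right side is at most $V_k$. If $\bar z=8\sigma_m$, we write $g=\theta h+u$ and bound the right side by

$$V_k+2(9\sigma_m)^{k-1}|\Lambda_j|^{(1/2-1/\eta)_+}LB_j.$$

In this second case, substituting $V_k\ge(9\sigma_m)^k|\Lambda_j|^{1/2}$ into the definition of $\varphi_k$ gives

$$\varphi_k(V_k)\ge\tfrac89(9\sigma_m)^{k-1}|\Lambda_j|^{(1/2-1/\eta)_+}.$$

So in both cases

$$|\hat G_k-G_k|\le V_k+3LB_j\varphi_k(V_k). \tag{16}$$

Finally, suppose that $\hat H_k\ge V_k$. Then $H_k\le2\hat H_k$, so $\varphi_k(H_k)\le2\varphi_k(\hat H_k)$ and $\varphi_k(V_k)\le\varphi_k(\hat H_k)$. Adding (15), (16) and $\theta|\hat H_k-H_k|\le V_k$ gives (13). □

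**Theorem 3.** *For every profile $\mathcal P$, uniformly over $\Theta\times\mathcal H(\mathcal P)\times\mathcal F$, the following holds with probability $1-O(m^{-2})$:*

$$\theta\in I_s,\qquad |I_s|\lesssim L\,\rho_{\mathcal P}(n,m/L^3).$$

*Moreover,*

$$\mathbb E|\hat\theta-\theta|\lesssim L\,\rho_{\mathcal P}(n,m/L^3),\qquad \mathbb E\|\hat f^{\rm non}-f\|_p\lesssim L^2\big(n^{-\delta}+\rho_{\mathcal P}(n,m/L^3)\big).$$

**Remark 3.** Theorems 1 and 3 match up to logarithmic factors in the risk and in the size of the control sample. The same estimators achieve this for all profiles and all $s$. In particular, the bounds apply to the profile of any given bounded background.

**Remark 4.** The interval $I_s$ uses $s$, but its coverage needs no roughness assumption, since $\mathcal P$ may be empty. Roughness affects only its length.

**Proof of Theorem 3.** We work on $\mathcal E$ and evaluate $P_k$ and $Q_k$ at $m/L^3$. Coverage is Lemma 5.

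*The length of $I_s$.* Fix a block $(j,N,a)\in\mathcal P$. If $D_j>m^2$, then $ma^2<1$ and

$$vQ_k\ge vQ_2\ge\frac{D_j^{1/2}}{Na^2m}\ge1.$$

Such a block does not affect (4), so assume $D_j\le m^2$. Put $N'=\lceil N/2\rceil$ and $a'=a\vee6\sigma_m$. We distinguish two cases.

Suppose first that at least $N'$ coefficients of level $j$ satisfy $|h_\lambda|\ge a'$. Consider condition (12) for $N'$. Each selected index has $|\tilde h_\lambda|\ge a'-\sigma_m$, and hence $w_\lambda h_\lambda\ge a'-2\sigma_m$. Thus $\hat H\ge N'(a'-3\sigma_m)\ge N'a/2$. By (11) and (12),

$$|I_s|\lesssim L(b+v).$$

Since $P_k,Q_k\ge1$, this suffices for either line of (4).

In the remaining case, $a<6\sigma_m$, so $(m/L^3)a^2<1$ by (11). At least $N/2$ coefficients satisfy $a\le|h_\lambda|<6\sigma_m$, and they all belong to $S_j$. For each even $k\le k_\eta\wedge K$, this gives $H_k\ge Na^k/2$. We claim that

$$|I_s|\lesssim\frac{V_k}{Na^k}+LB_j\frac{\varphi_k(Na^k)}{Na^k}. \tag{17}$$

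If $Na^k<4V_k$, the claim holds because $|I_s|\le1$. Otherwise $\hat H_k\ge H_k/2\ge Na^k/4\ge V_k$. Then condition (13) is imposed, and it gives (17).

By (11), the first term of (17) is $\lesssim LvQ_k$. Since $\bar z\lesssim((m/L^3)\vee D_j)^{-1/2}$, the second is $\lesssim LbP_k$. The constants do not depend on $k$.

For finite $\eta$ and large $n$ we have $k_\eta\le K$, so all orders in (4) are covered. For $\eta=\infty$, let $k'$ be the largest even integer not exceeding $K$. Then $P_{k'}\le m^{2/k'}\le e^2$ and $Q_{k'}\le Q_k$ for $k>K$. Orders above $K$ therefore improve (4) by at most a constant factor.

Taking the infimum over blocks proves the length bound.

*The risk of $\hat\theta$.* On $\mathcal E$, the interval $I_s$ is nonempty and contains both $\theta$ and $\hat\theta$. The event $\mathcal E^c$ contributes $O(m^{-2})$, which is negligible because $\rho_{\mathcal P}\ge n^{-1/2}$.

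*The risk of $\hat f^{\rm non}$.* Let $u=(1-\theta)f$. On $\mathcal E$, the quantity $\tilde g_\lambda-\hat\theta\tilde h_\lambda$ differs from $u_\lambda+(\theta-\hat\theta)h_\lambda$ by at most $2\sigma_n$. Soft thresholding is $1$-Lipschitz, so

$$\big|\mathcal T(\tilde g_\lambda-\hat\theta\tilde h_\lambda)-u_\lambda\big|\le(|u_\lambda|\wedge4\sigma_n)+|\hat\theta-\theta|\,|h_\lambda|.$$

By Lemma 1 and (11), the $L^p$ error at level $j$ is $\lesssim LE_j+|\hat\theta-\theta|$, where

$$E_j=D_j^{\frac12-\frac1p}\big\|(|u_\lambda|\wedge n^{-1/2})_{\lambda\in\Lambda_j}\big\|_p.$$

We show that $E_j\lesssim n^{-\delta}$. Define the real number $j'$ by $2^{j'}=n^{1/(2s+d)}$.

- For $j\le j'$, we have $E_j\lesssim(D_j/n)^{1/2}\le n^{-s/(2s+d)}$.
- For $j>j'$ and $p\le\eta$, Hölder's inequality gives $E_j\lesssim2^{-js}\le n^{-s/(2s+d)}$.
- For $j>j'$ and $p>\eta$, we have $E_j\lesssim D_j^{1/2-1/p}B_j^{\eta/p}(B_j\wedge n^{-1/2})^{1-\eta/p}$.

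The logarithm of the last bound is piecewise linear in $j$. It has one break, at $B_j=n^{-1/2}$, and decreases afterwards. The values of the bound at $j'$ and at the break are the two rates in the definition of $\delta$. This proves the claim.

The estimator uses $O(L)$ levels. The omitted levels contribute $O(n^{-s'/d})$, where $s'=s-d(1/\eta-1/p)_+$, and $s'/d\ge\delta$. Since $1-\hat\theta\ge1-\theta_+$ and $f\le M$, we conclude that on $\mathcal E$

$$\|\hat f^{\rm non}-f\|_p\lesssim L^2n^{-\delta}+L|\hat\theta-\theta|.$$

On $\mathcal E^c$ the error is at most $M$. □

## 5. Explicit rates and examples

Fix $r\ge0$, $0\le\gamma\le d$ and $0<c\le c_0$. Consider the profile with blocks $(j,N_j,a_j)$, where

$$a_j=c\,2^{-j(r+d/2)}$$

and $N_j$ is the largest power of two not exceeding $2^{j\gamma}\wedge D_jj^{-5}$. The level $j\ge j_0$ may run through any infinite set with bounded gaps. This profile models singularities of order $r$ on a set of dimension $\gamma$. Put

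$$\kappa=d-\gamma,\qquad \Delta=s-r-\frac\kappa\eta,\qquad e_*=\frac{\Delta}{2\Delta+2r+\kappa}.$$

For even $k\le k_\eta$, define

$$\beta_k(w)=\begin{cases}s-r-\kappa/k,&k\le\eta,\\ \Delta-(k/\eta-1)(w\wedge r),&k>\eta,\end{cases}\qquad e_k=\max_{0\le w<r+d/2}\frac{\beta_k(w)\wedge(\gamma-d/2-kw)}{2r+d-2w}.$$

In this section, constants may depend on the profile, and $\approx$ means equality up to powers of $\ln n$. If $\Delta\le0$, then $b\gtrsim1$ for every block, and Theorem 1 excludes any polynomial rate.

**Theorem 4.** *Let $\Delta>0$.*

1. *The worst-case risk for a known background is $\sup_{h\in\mathcal H(\mathcal P)}\omega_n(h)\approx n^{-e_*}$.*
2. *Let $m=\lceil n^\mu\rceil$ with $\mu\ge1$. Then $\mathcal R_\theta\approx n^{-e_*}$ if and only if*
$$\mu\ge\frac{2r+d}{2\Delta+2r+\kappa}.$$
*For $m=n$, this condition is $\Delta\ge\gamma/2$.*
3. *If $m=n$ and $\Delta<\gamma/2$, then $\mathcal R_\theta\approx n^{-e}$, where*
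$$e=\max\Big\{\frac\Delta{2r+d},\ \sup_ke_k\Big\}.$$

*Under the condition of part 2, $\mathcal R_f\approx n^{-(\delta\wedge e_*)}$. In part 3, $\mathcal R_f\approx n^{-(\delta\wedge e)}$.*

**Proof.** Up to constants,

$$b=2^{-j\Delta},\qquad v=n^{-1/2}2^{j(r+\kappa/2)}.$$

When $\gamma=d$, these terms and those in (18) below acquire powers of $j$. Such factors only increase the terms, and they are logarithmic at the levels used for upper bounds. The two terms balance at $2^{j_*}=n^{1/(2\Delta+2r+\kappa)}$.

*Part 1.* Suppose that $u\in U$ and $\|th-u\|_2\le n^{-1/2}$. Pairing $th-u$ with the signs of $h$ on a block gives

$$tNa\le B_jN^{1-1/\eta}+\sqrt{N/n}.$$

Thus $\omega_n(h)\le b+v$, and we take $j$ near $j_*$.

Conversely, let $h$ be $1$ plus, at each level of the profile, $a_j$ times the sum of $N_j$ of the wavelets assigned in Step 1 of Theorem 1. Let $t=c'2^{-j_*\Delta}$, and let $u$ be the expansion of $th$ up to level $j_*$. For small $c'$ we have $u\in U$ and

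$$\|th-u\|_2^2=t^2\sum_{j>j_*}N_ja_j^2\le1/n.$$

Hence $\omega_n(h)\gtrsim n^{-e_*}$.

For the other parts, Theorems 1 and 3 reduce the problem to evaluating (4) at $\tilde m\in\{C_0m,\ m/L^3\}$.

*Part 2.* Every term of (4) is at least $b+v\gtrsim n^{-e_*}$. If the condition on $\mu$ holds, some level $j=j_*-O(\ln L)$ of the profile has $\tilde ma_j^2\ge1$, and it gives the matching upper bound.

If the condition fails, then $\tilde m2^{-j_*(2r+d)}\lesssim n^{-2\alpha}$ for some $\alpha>0$. Take a small $\epsilon>0$. Levels with $2^j\le2^{j_*}n^{-\epsilon}$ have $b\gtrsim n^{-e_*+\epsilon\Delta}$. All other levels have $\tilde ma_j^2<1$ and

$$vQ_k\ge v(\tilde ma_j^2)^{-1/2}\gtrsim n^{-e_*+\alpha-O(\epsilon)}.$$

So the risk is polynomially larger than $n^{-e_*}$.

*Part 3.* Parametrize the level by $2^j=\tilde m^{1/(2r+d-2w)}$, so that $\tilde ma_j^2=c^22^{-2jw}$. Levels with $w\le0$ have $b\gtrsim\tilde m^{-\Delta/(2r+d)}$. Since $\Delta<\gamma/2$, the last level with $\tilde ma_j^2\ge1$ has $b+v\approx n^{-\Delta/(2r+d)}$.

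For $w>0$, formulas (2) and (3) give, uniformly in $k$,

$$bP_k\gtrsim2^{-j\beta_k(w)},\qquad vQ_k\gtrsim(\tilde m/n)^{1/2}\,2^{-j(\gamma-d/2-kw)}. \tag{18}$$

For fixed $k$, the reverse inequalities also hold, with the convention above for $\gamma=d$. Moving $j$ by a bounded amount changes only constants. Optimizing over $w$ therefore gives $e_k$.

If $\eta=\infty$, a positive numerator in $e_k$ forces $w\le d/(2k)$. Thus $\limsup_ke_k\le\Delta/(2r+d)$, and the maximum defining $e$ is attained by its first term or by a fixed $k$. This proves part 3. The statements about $\mathcal R_f$ follow from Theorems 1 and 3. □

**Example 1 (one jump).** Let $d=1$ and $\eta=\infty$, and use continuously differentiable wavelets. Suppose that $h$ is Lipschitz apart from one interior jump.

The partial wavelet sum of $h$ below level $j$ is $O(2^j)$-Lipschitz, so the levels from $j$ onwards carry squared norm $\gtrsim2^{-j}$. The levels beyond $j+J$ carry $O(2^{-j-J})$. At each level $i$, all but $O(1)$ coefficients carry $O(2^{-2i})$ in total. For a large fixed $J$, some level between $j$ and $j+J$ therefore has a coefficient of order $2^{-j/2}$.

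So $h$ has a profile with $r=\gamma=0$, and $e_*=s/(2s+1)=\delta$. With $m=n$, the hidden density is estimated at the rate $n^{-s/(2s+1)}$, up to logarithms. This holds even if $f$ is bounded away from zero and the jump location is unknown.

**Example 2 (roughness everywhere).** Let $\gamma=d$, $\eta\ge2$, $s>r$ and $m=n$. All the functions $\beta_k$ are at most $\beta_2=s-r$, so $k=2$ is the best order. Hence

$$\mathcal R_\theta\approx\begin{cases}n^{-(s-r)/(2s)},&s-r\ge d/2,\\ n^{-2(s-r)/(2s+2r+d)},&s-r<d/2.\end{cases}$$

**Example 3 (every even order occurs).** Let $\eta\ge4$ be an even integer, $m=n$ and $d/2<\gamma<d$. Suppose that

$$0<\Delta<\gamma-\frac d2,\qquad \Delta\le\kappa\Big(\frac1{\eta-2}-\frac1\eta\Big).$$

Then $\beta_k\le0$ for all even $k<\eta$. For $k=\eta$, the maximum is reached at $w=(\gamma-d/2-\Delta)/\eta$. Therefore

$$e=\frac{\eta\Delta}{\eta(2r+d)+2\Delta+d-2\gamma}>\frac\Delta{2r+d}.$$

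Among the terms of (4), only those of order $\eta$ reach the minimax exponent.

For instance, take $d=3$, $\gamma=2$, $r=1$, $s=3/2$ and $\eta=4$. A known background gives the exponent $1/14$. With a sampled background, the detectable blocks give $1/20$, while the minimax exponent is $2/39$ and is attained by the statistics of order four.

## References

[1] T. W. Anderson and H. Rubin, Estimation of the parameters of a single equation in a complete system of stochastic equations, *Ann. Math. Statist.* **20** (1949), 46–63.

[2] J. D. Angrist and A. B. Krueger, Split-sample instrumental variables estimates of the return to schooling, *J. Bus. Econom. Statist.* **13** (1995), 225–235.

[3] T. B. Armstrong and M. Kolesár, Sensitivity analysis using approximate moment condition models, *Quant. Econ.* **12** (2021), 77–108.

[4] A. Banerjee and S. Algeri, Compensator-based inference for signal detection under unknown background, arXiv:2605.20508.

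[5] R. Barlow and C. Beeston, Fitting using finite Monte Carlo samples, *Comput. Phys. Commun.* **77** (1993), 219–228.

[6] G. Blanchard, G. Lee, and C. Scott, Semi-supervised novelty detection, *J. Mach. Learn. Res.* **11** (2010), 2973–3009.

[7] G. Chagny, A. Channarond, V. H. Hoang, and A. Roche, Adaptive nonparametric estimation of a component density in a two-class mixture model, *J. Statist. Plann. Inference* **216** (2022), 51–69.

[8] A. Cohen, I. Daubechies, and P. Vial, Wavelets on the interval and fast wavelet transforms, *Appl. Comput. Harmon. Anal.* **1** (1993), 54–81.

[9] A. Datta and M. L. Stein, Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding, arXiv:2506.09267.

[10] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, and D. Picard, Density estimation by wavelet thresholding, *Ann. Statist.* **24** (1996), 508–539.

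[11] D. L. Donoho and R. C. Liu, Geometrizing rates of convergence, III, *Ann. Statist.* **19** (1991), 668–701.

[12] R. C. Geary, Inherent relations between random variables, *Proc. Roy. Irish Acad. Sect. A* **47** (1942), 63–76.

[13] C. Genovese and L. Wasserman, A stochastic process approach to false discovery control, *Ann. Statist.* **32** (2004), 1035–1061.

[14] E. Giné and R. Nickl, Confidence bands in density estimation, *Ann. Statist.* **38** (2010), 1122–1170.

[15] W. Härdle, G. Kerkyacharian, D. Picard, and A. Tsybakov, *Wavelets, Approximation, and Statistical Applications*, Springer, New York, 1998.

[16] Y. Hirose, A. Narahara, and T. Kanamori, Mixture proportion estimation and weakly-supervised kernel test for conditional independence, arXiv:2604.07191.

[17] L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan, Testing imprecise hypotheses, arXiv:2510.20717.

[18] J. Kou and D. Liang, Optimal convergence rates of wavelet estimators for a hidden density in a mixture model, accepted for publication, 2026.

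[19] O. V. Lepski, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* **35** (1990), 454–466.

[20] O. Lepski, A. Nemirovski, and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields* **113** (1999), 221–253.

[21] V. H. Nguyen and C. Matias, On efficient estimators of the proportion of true null hypotheses in a multiple testing setup, *Scand. J. Stat.* **41** (2014), 1167–1194.

[22] R. K. Patra and B. Sen, Estimation of a two-component mixture model with applications to multiple testing, *J. R. Stat. Soc. Ser. B* **78** (2016), 869–893.

[23] W. A. Rolke and A. M. López, Estimating a signal in the presence of an unknown background, arXiv:1112.2299.

[24] Y. Zhu, A. Fjeldsted, D. Holland, G. Landon, A. Lintereur, and C. Scott, Mixture proportion estimation beyond irreducibility, arXiv:2306.01253.
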